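# Sharp Detection, Localization and Inference for Change Points in Functional Regression Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a functional linear regression whose slope lies in a reproducing kernel Hilbert space and changes at an unknown, possibly diverging, number of times. The data have six moments and are strongly mixing at a polynomial rate. Let $\kappa$ be the jump size, $\Delta\ge n^{2/9}$ the spacing and $r$ the spectral decay exponent. We show that the boundary for recovering the number of changes is $\kappa^2\asymp\{\sqrt{\log(en/\Delta)}/\Delta\}^{4r/(4r+1)}$, and that above it the minimax localization rate is $\kappa^{-2}+\kappa^{-4-1/r}/\Delta$. The limiting distributions of Kumar, Xu, Cho and Wang are attained once $\kappa^2\Delta^{2r/(2r+1)}\to\infty$. This doubles their exponent, and the new exponent is optimal. If the data are also absolutely regular with nondegenerate long-run variance, we obtain asymptotically exact confidence intervals of optimal length down to the detection boundary.

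## 1 Introduction

Regression of a scalar on a random curve is a basic tool of functional data analysis. When the slope lies in a reproducing kernel Hilbert space (RKHS), the difficulty of the problem is governed by the eigenvalues of an operator that combines the kernel with the covariance of the curve. Suppose that these decay like $l^{-2r}$ and that the data are independent. The optimal squared prediction error is then $n^{-2r/(2r+1)}$ (Cai and Yuan, 2012). A nonzero slope can be detected at the smaller squared distance $n^{-4r/(4r+1)}$ (Hilgert et al., 2013; Qu and Wang, 2017).

Curves recorded over time are usually dependent, and their effect on the response may change. We study the model
$$y_j=\langle X_j,\beta_j^*\rangle+\varepsilon_j,\qquad 1\le j\le n,\tag{1}$$
where $\beta^*_j\ne\beta^*_{j+1}$ exactly at the points $j=\eta_1<\dots<\eta_{\mathcal K}$. Put $\eta_0=0$, $\eta_{\mathcal K+1}=n$ and
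$$\delta_k=\beta^*_{\eta_k+1}-\beta^*_{\eta_k},\qquad \kappa_k^2=\mathbb E\langle X_1,\delta_k\rangle^2,\qquad \Delta_k=\min(\eta_k-\eta_{k-1},\ \eta_{k+1}-\eta_k).$$
Let $\kappa=\min_k\kappa_k$, and let $\Delta$ be the shortest segment length.

Kumar et al. (2024), henceforth KXCW, developed estimation and inference for (1). We refer throughout to their arXiv version. They assume that, for some $\xi>0$,
$$\frac{\kappa^2\Delta^2}{n^{1+1/(2r+1)}\log^{1+2\xi}n}\to\infty\qquad\text{and}\qquad \frac{\kappa^2\Delta^{r/(2r+1)}}{\log^{1+2\xi}\Delta}\to\infty.\tag{2}$$
Under the first condition, their Theorem 1 recovers $\mathcal K$ with simultaneous errors of order $\kappa_k^{-2}(n/\Delta)\Delta^{1/(2r+1)}\log^{1+2\xi}n$. Under both, their Theorem 2 gives the rate $\kappa_k^{-2}$ and limiting distributions. Their lower bound applies within the region (2).

Several neighbouring problems have been studied. Madrid Padilla et al. (2022) and Kutta et al. (2025) treat changes in a functional mean. Cho and Li (2025, 2026) obtain nearly optimal detection of a single change in high-dimensional regression with independent data. Their second paper allows heavy tails and uses sample splitting in the manner of Kim and Ramdas (2024). Qian et al. (2024) segment data by out-of-sample losses. For a high-dimensional mean, Wang and Shao (2023) derive a Brownian limit for a break estimator when the noise in the estimated jump direction dominates.

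These results do not determine the weakest signal that permits detection or inference in (1). We determine it here. A central quantity is
$$\vartheta_k=\frac1{\kappa_k^2}+\frac1{\kappa_k^{4+1/r}\Delta_k}.\tag{3}$$
Its second term is the cost of learning the jump direction, and is the analogue of the rate of Wang and Shao (2023).

### 1.1 List of contributions

- We recover $\mathcal K$ under a signal condition that is optimal including its logarithm. The spacing may be as small as $n^{2/9}$ and need not be known, whereas (2) forces $\Delta\gg\sqrt n$.
- We localize all changes simultaneously with errors essentially $\vartheta_k\log\mathcal K$, plus a dependence term. Each single change is localized at the minimax rate $\vartheta_k$.
- We obtain the limiting distributions of KXCW under a condition with the optimal exponent. Under two additional assumptions, we give exact confidence intervals for all detectable vanishing jumps.

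When $\Delta\asymp n$, the jump $\kappa^2$ must dominate the following quantities.

| | KXCW | This paper |
|---|---|---|
| Consistency | $n^{-2r/(2r+1)}\log^{1+2\xi}n$ | $n^{-4r/(4r+1)}$ |
| Limit laws at rate $\kappa^{-2}$ | $n^{-r/(2r+1)}\log^{1+2\xi}n$ | $n^{-2r/(2r+1)}$ |
| Exact confidence intervals | $n^{-r/(2r+1)}\log^{1+2\xi}n$ | $n^{-4r/(4r+1)}$, in the setting of Theorem 3(b) |

The main technical difficulty is that strong mixing gives no dimension-free coupling between a fitted slope and the data on which it is evaluated. We replace coupling by a conditional Chebyshev inequality (Lemma 6), applied forwards and backwards in time.

### 1.2 Basics of RKHS

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $\mathcal L^2(\mathcal T)$, where $\mathcal T$ is compact. Let $K$ be a bounded kernel with RKHS $\mathcal H(K)$, and let $L_{K^{1/2}}$ be the square root of its integral operator. Every $\beta\in\mathcal H(K)$ equals $L_{K^{1/2}}f$ for some $f$ with $\|f\|=\|\beta\|_{\mathcal H(K)}$. With $x_j=L_{K^{1/2}}X_j$, model (1) therefore reads $y_j=\langle x_j,f_j\rangle+\varepsilon_j$. We write
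$$T=\mathbb E(x_1\otimes x_1),\qquad \langle f,g\rangle_T=\langle f,Tg\rangle,\qquad \|f\|_T^2=\langle f,f\rangle_T,$$
and denote the eigenpairs of $T$ by $(\mathfrak s_l,\phi_l)$.

### 1.3 Notation and organization

Time intervals are sets of integers. An interval *contains the change point* $\eta$ if it contains both $\eta$ and $\eta+1$. The *$b$-blocks* of $(s,e]$ are the separated intervals
$$(s+(2i-2)b,\ s+(2i-1)b],\qquad 1\le i\le\lfloor(e-s)/(2b)\rfloor.$$
We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For $x>0$ and $u\in[0,1]$, put $[x]_u=2^{\lfloor\log_2x-u\rfloor}$. Then $[x]_u\in(x/4,x]$ and $[x]_0\in(x/2,x]$.

Section 2 describes the estimators, Section 3 gives their properties and the lower bounds, and Section 4 treats confidence intervals. All proofs are in the appendix.

## 2 Change point estimation

For an interval $I$ and a penalty $\lambda$, we use the estimator of Cai and Yuan (2012),
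$$\widehat\beta_I=\arg\min_{\beta\in\mathcal H(K)}\Big\{\frac1{|I|}\sum_{j\in I}(y_j-\langle X_j,\beta\rangle)^2+\lambda\|\beta\|^2_{\mathcal H(K)}\Big\}.\tag{4}$$
Fix a constant $\tau\ge1$ and a sequence $\ell_n\to\infty$ with $1\le\ell_n\le\log n$, which may grow arbitrarily slowly. Define
$$L_h=\log(en/h)+\ell_n,\qquad \lambda_h=\big(\sqrt{L_h}/h\big)^{4r/(4r+1)},\qquad\bar\lambda_h=h^{-2r/(2r+1)}.\tag{5}$$
We also use three constants that depend only on $r$:
$$\nu=\min\Big\{\frac1{24},\frac1{8r+2},\frac{4r-3}{4r+1}\Big\},\qquad M=2\lceil4/\nu\rceil-1,\qquad N=4M+5.$$

**Definition 1 (Windows).** Let $h\ge n^{2/9}/\log n$ be a power of two and let $t\in h\mathbb Z$. The window $(h,t)$ is the union of the $N$ cells $I_i=(t+ih,t+(i+1)h]$, $|i|\le2M+2$, provided that it lies in $(0,n]$. Its *core* is $I_{-1}\cup I_0\cup I_1$. For $1\le m\le M$, its $m$-th *training pair* consists of the cells $I_{\pm(2m+2)}$.

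Given a training pair and a penalty, let $\widehat\beta_-$ and $\widehat\beta_+$ be the fits (4) on its left and right cells, and set
$$D_j=(y_j-\langle X_j,\widehat\beta_-\rangle)^2-(y_j-\langle X_j,\widehat\beta_+\rangle)^2.\tag{6}$$
Let $\widehat\mu_\pm$ be the median of the averages of $D_j$ over the $b$-blocks of $I_{\pm2}$, with $b=\lfloor h/(2\lceil L_h\rceil)\rfloor$. This is a median of means; see Lugosi and Mendelson (2019). The statistic $\widehat W$ of the window is the median of $\widehat\mu_+-\widehat\mu_-$ over the $M$ training pairs, computed with $\lambda=\lambda_h$. The squared errors of the two fits cancel in the population version of this difference, so they may be much larger than the squared jump.

### Step 1: preliminary estimator

Flag each window with $\widehat W>\tau\lambda_h$. Visit the flagged windows in order of increasing length, and retain each one that is disjoint from those already retained. The values of $t$ of the retained windows are the estimators $\widehat\eta_1<\dots<\widehat\eta_{\widehat{\mathcal K}}$. This type of selection goes back to Baranowski et al. (2019) and Pilliat et al. (2023).

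### Step 2: refined estimator

Given a scale $h$ and a proxy $a$ for the squared jump, define
$$\lambda=\max\{\lambda_h,\min(a/\tau,\bar\lambda_h)\},\qquad d=\lambda^{-1/(2r)},\qquad q=\lceil d/(ha^2)\rceil.\tag{7}$$
Define $\widehat\Delta_k$ like $\Delta_k$, using the preliminary estimators. Take the window with $h=[\widehat\Delta_k/(2N)]_0$ and $\widehat\eta_k\in I_0$. Use (7) with $a=[\widehat W/3]_0$, and set
$$b_k=\big\lceil\tau(q+1/a)+(\widehat{\mathcal K}d)^{1/4}\log n\big\rceil.\tag{8}$$
For each training pair, recompute $D_j$ and $\widehat\mu_\pm$ with the penalty (7). On each $b_k$-block of the core, record the sign of the average of $D_j-(\widehat\mu_-+\widehat\mu_+)/2$. Let $i\ge0$ minimize the sum of the first $i$ signs, and return $t-h+2b_ki$. The refined estimator $\check\eta_k$ is the median of the $M$ returned values.

### Step 3: final estimator

This step uses only the first training pair. Let $\bar\mu_\pm$ be the ordinary average of $D_j$ over $I_{\pm2}$, and let $\bar W=\bar\mu_+-\bar\mu_-$. Draw $U_1,U_2,U_3$ uniformly on $[0,1]$, independently of each other and of the data. With $\check\Delta_k$ computed from the refined estimators, take the window
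$$h=[\check\Delta_k/(2N)]_{U_1},\qquad t=h\lfloor\check\eta_k/h-U_2/2\rfloor.$$
Compute $\bar W$ with penalty $\lambda_h$ and put $a=[\bar W/2]_{U_3}$. Then recompute $D_j$, $\bar\mu_\pm$ and $\bar W$ with the penalty (7). The final estimator $\widetilde\eta_k$ minimizes
$$\mathcal Q(s)=\sum_{j=t-h+1}^s\Big(D_j-\frac{\bar\mu_-+\bar\mu_+}2\Big)\tag{9}$$
over the multiples $s$ of $q$ in the core.

The random rounding is a variant of Le Cam's discretization device. It makes the window and the tuning asymptotically independent of the data. Whenever a step is undefined, we keep the previous estimator.

## 3 Theoretical properties

Let $\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,B\in\mathcal G}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. Write $\alpha(k)$ for this coefficient between the past and the future of $(X_j,\varepsilon_j)_{j\in\mathbb Z}$ at lag $k$.

**Assumption 1.** There are constants $c_X,c_\varepsilon,c_\alpha$ such that:

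(i) $\mathbb EX_j=0$, $\mathbb E\|X_j\|^2<\infty$, and $\|\langle X_j,f\rangle\|_6\le c_X\|\langle X_j,f\rangle\|_2$ for all $f$;

(ii) $\mathbb E(\varepsilon_j\mid X_j)=0$ and $\|\varepsilon_j\|_6\le c_\varepsilon$;

(iii) $(X_j,\varepsilon_j)$ is stationary and $\sum_{k\ge1}k^{1/3}\alpha(k)^{1/3}\le c_\alpha$.

**Assumption 2.** For constants $R$, $c_s$ and $r>3/4$, we have $\max_j\|\beta_j^*\|_{\mathcal H(K)}\le R$ and $\mathfrak s_l\le c_sl^{-2r}$.

These are the first two assumptions of KXCW, with the uniform bounds used in their proofs made explicit. We drop their lower bound on $\mathfrak s_l$ and relax $r>1$. The next assumption replaces (2).

**Assumption 3.** $\Delta\ge n^{2/9}$ and, for every $k$,
$$\kappa_k^2\ge(32N^2)^{3/2}\,\tau\,\Big(\frac{\sqrt{\log(en/\Delta_k)+\ell_n}}{\Delta_k}\Big)^{4r/(4r+1)}.$$

For the limiting distributions we also use the condition
$$\kappa_k^2\Delta_k^{2r/(2r+1)}\to\infty,\tag{10}$$
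under which $\vartheta_k\sim\kappa_k^{-2}$. Since $\kappa$ is bounded, the first half of (2) alone implies both Assumption 3 and (10).

### 3.1 Consistency and simultaneous localization

**Theorem 1.** *There is $\tau_0$, depending only on the constants in Assumptions 1 and 2, with the following property. Fix $\tau\ge\tau_0$ and suppose that Assumptions 1–3 hold, allowing $\mathcal K=0$. With probability tending to one, $\widehat{\mathcal K}=\mathcal K$ and, for all $k$,*
$$|\check\eta_k-\eta_k|\le2b_k(\log\mathcal K+\ell_n+2)\le C_\tau(\log\mathcal K+\ell_n)\big\{\vartheta_k+(\mathcal Kd_k)^{1/4}\log n\big\},$$
*where $d_k=\kappa_k^{-1/r}+\Delta_k^{1/(2r+1)}$. The convergence is uniform over all models with the same constants.*

Under (2), this bound is smaller than that of KXCW by a power of $n$. The first inequality has an observable right-hand side, so it also gives simultaneous confidence intervals. The term $(\mathcal Kd_k)^{1/4}\log n$ is negligible if, for example, $\Delta\ge\sqrt n$ and $\kappa_k^2\le\Delta_k^{-3/8}$.

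### 3.2 Rate and limiting distributions of the final estimator

In distributional statements the law of $(X_j,\varepsilon_j)_{j\in\mathbb Z}$ is fixed, while the slopes and the index $k$ may depend on $n$. Let $\mathbb W$ be a two-sided standard Brownian motion, and define the long-run variance
$$V(\beta)=4\sum_{j\in\mathbb Z}\mathbb E\big[\langle X_0,\beta\rangle\varepsilon_0\,\langle X_j,\beta\rangle\varepsilon_j\big].$$

**Theorem 2.** *Under the conditions of Theorem 1, $|\widetilde\eta_k-\eta_k|=O_{\mathbb P}(\vartheta_k)$. If (10) also holds, we have the following limits.*

*A. (Non-vanishing regime.) Suppose that $\mathbb E\langle X_0,\delta_k-\Psi\rangle^2\to0$ for some $\Psi$ with $\mathbb E\langle X_0,\Psi\rangle^2>0$. Let $S(0)=0$ and*
$$S(\gamma)=\begin{cases}\sum_{j=1}^\gamma\{\langle X_j,\Psi\rangle^2+2\langle X_j,\Psi\rangle\varepsilon_j\},&\gamma>0,\\[2pt] \sum_{j=\gamma+1}^0\{\langle X_j,\Psi\rangle^2-2\langle X_j,\Psi\rangle\varepsilon_j\},&\gamma<0.\end{cases}$$
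*If $S$ has an almost surely unique minimizer, then $\widetilde\eta_k-\eta_k\xrightarrow{\mathcal D}\arg\min_{\gamma\in\mathbb Z}S(\gamma)$.*

*B. (Vanishing regime.) If $\kappa_k\to0$ and $V(\delta_k)/\kappa_k^2\to\sigma^2$, then*
$$\kappa_k^2(\widetilde\eta_k-\eta_k)\xrightarrow{\mathcal D}\arg\min_{\gamma\in\mathbb R}\{|\gamma|+\sigma\mathbb W(\gamma)\}.$$

For the lower bounds, fix any kernel and covariance with $\mathfrak s_l\asymp l^{-2r}$. Let $\mathfrak P(\kappa,\Delta)$ consist of the models (1) with i.i.d. Gaussian covariates having this covariance and independent i.i.d. $N(0,1)$ errors. The slopes have RKHS norm at most $R$, the jumps are at least $\kappa$, and the spacing is at least $\Delta$.

**Lemma 1.** *There is $c>0$ such that the following hold whenever $\kappa\le c$ and $\Delta\ge1/c$.*

*(a) If $n\ge2\Delta$ and $\kappa^2\le c\{\sqrt{\log(en/\Delta)}/\Delta\}^{4r/(4r+1)}$, then every estimator satisfies $\sup_{\mathfrak P(\kappa,\Delta)}\mathbb P(\widehat{\mathcal K}\ne\mathcal K)\ge1/3$.*

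*(b) Let $J\ge1$, $n\ge3J\Delta$ and $\vartheta=\kappa^{-2}+\kappa^{-4-1/r}/\Delta$. For every estimator, some model in $\mathfrak P(\kappa,\Delta)$ with $\mathcal K=2J-1$ satisfies*
$$\mathbb P\Big(\max_k|\widehat\eta_k-\eta_k|\ge c\min\{\Delta,\vartheta\log(eJ)\}\Big)\ge1/8.$$

*(c) Enlarge $\mathfrak P(\kappa,\Delta)$ to allow all errors that satisfy Assumption 1 with $c_\varepsilon=c_\alpha=3$. If $\Delta\le n^{1/5}$ and $n$ is large, then every estimator satisfies $\sup\mathbb P(\widehat{\mathcal K}\ne\mathcal K)\ge1/4$.*

By (a), the signal condition in Assumption 3 is optimal up to a constant whenever $\ell_n\lesssim\log(n/\Delta)$. If $\Delta\asymp n$, it is optimal up to an arbitrarily slowly diverging factor.

Part (b) with $J=1$ shows that the rate (3) is minimax. In particular, if the left side of (10) tends to zero for a detectable jump, no estimator attains the rate $\kappa_k^{-2}$ uniformly. With general $J$, part (b) shows that the term $\vartheta_k\log\mathcal K$ in Theorem 1 is necessary. Part (c) shows that the spacing must grow polynomially.

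## 4 Confidence intervals for the change points

When (10) fails, the fitted jump direction need not be close to the true one. We therefore estimate the drift and the variance of the criterion (9) itself. In the window of Step 3, let $b=\lfloor\sqrt h\rfloor$. Let $\widehat V$ be $b$ times the sample variance of the averages of $D_j$ over the $b$-blocks of $I_2$. Put
$$\widehat\Theta_k=4\widehat V/\bar W^2,\qquad\mathcal Z=\arg\min_{\gamma\in\mathbb R}\{|\gamma|+\mathbb W(\gamma)\}.$$

**Theorem 3.** *Suppose that the conditions of Theorem 1 hold, that $\kappa_k\to0$, and that $V(\beta)\ge c_V\mathbb E\langle X_0,\beta\rangle^2$ for some $c_V>0$ and all $\beta\in\mathcal H(K)$. Assume one of the following:*

*(a) condition (10) holds;*

*(b) $(X_j,\varepsilon_j)$ is absolutely regular ($\beta$-mixing, at any rate), and (9) is minimized over all integers of the core.*

*Then $\widehat\Theta_k=O_{\mathbb P}(\vartheta_k)$ and $(\widetilde\eta_k-\eta_k)/\widehat\Theta_k\xrightarrow{\mathcal D}\mathcal Z$.*

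Consequently, for any $z>0$, the interval $\widetilde\eta_k\pm z\widehat\Theta_k$ has asymptotic coverage exactly $\mathbb P(|\mathcal Z|\le z)$. Its length is of the minimax order (3). In case (b), no signal condition beyond Assumption 3 is needed.

## 5 Discussion

Model (1) has two thresholds. The testing rate determines whether changes can be found, and the prediction rate determines whether they can be dated as if the slopes were known. Exact inference remains possible between the two.

Some questions remain open. We have not settled spacings between $n^{1/5}$ and $n^{2/9}$, nor the optimality of the dependence term in Theorem 1. We do not know whether absolute regularity is needed in Theorem 3(b). The procedure uses $r$ and a sufficiently large $\tau$. Its constants, especially $M$, were chosen for the proofs, and we make no claim about finite-sample performance.

# Appendix

**Conventions.** The constants $C$ depend only on those in Assumptions 1 and 2, while $C_\tau$ may also depend on $\tau$. The sample size is always taken large enough. Lemmas 2–7, which are used in the proofs of the theorems, are in Appendices D and F.

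For a window of scale $h$ and $\lambda\in[\lambda_h,\bar\lambda_h]$, put $d=\lambda^{-1/(2r)}$. By (5) and the choice of $\nu$,
$$h^\nu\le d\le h^{(1-\nu)/2},\qquad\sqrt{dL_h}/h\le\lambda,\qquad h\lambda\ge h^{2\nu},\qquad L_h\le C\log h.\tag{11}$$
Let $T_\lambda=T+\lambda\mathbf I$, $f^\lambda=T_\lambda^{-1}Tf$ and $z_j=T_\lambda^{-1/2}x_j$. The spectral decomposition of $T$ gives
$$\|f^\lambda\|_T\le\|f\|_T,\qquad\|f^\lambda-f\|_T^2\le\lambda\|f\|^2,\qquad0\le\|f\|_T^2-\langle f^\lambda,f\rangle_T\le\lambda\|f\|^2.\tag{12}$$
Assumptions 1(i) and 2 give
$$\|\langle z_j,u\rangle\|_6\le C\|u\|,\qquad\sum_l\|\langle z_j,\phi_l\rangle\|_6^2\le C\sum_l\frac{\mathfrak s_l}{\mathfrak s_l+\lambda}\le Cd.\tag{13}$$

A window is *$\lambda$-regular* in either of two cases. In the first, it contains no change point, and we set $\kappa=0$. In the second, it contains exactly one change point $\eta$, which lies in its core and whose jump satisfies $\kappa^2\ge\tau\lambda$. In Appendices A–D, $\kappa$ denotes this local jump. Let $f_-$ and $f_+$ be the slopes on the left and on the right, and let $\delta=f_+-f_-$.

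Put $\rho=C_0\sqrt{d/h}$, with $C_0$ from Lemma 2. A training cell with slope $f$ and fit $\widehat f$ is *good* if
$$\|T_\lambda^{1/2}(\widehat f-f^\lambda)\|\le\rho\qquad\text{and}\qquad|\langle\widehat f-f^\lambda,\delta\rangle_T|\le C_0h^{-\nu/2}\kappa^2.\tag{14}$$
For a training pair, let $\mu_j=\|\widehat f_--f_j\|_T^2-\|\widehat f_+-f_j\|_T^2$. Its values $\mu_-$ and $\mu_+$ on the two sides satisfy
$$\mu_+-\mu_-=2\langle\widehat f_+-\widehat f_-,\delta\rangle_T.\tag{15}$$

We next split $D_j-\mu_j$ into terms that each involve at most one fit. Define the following objects.

- $e_j^\pm=y_j-\langle x_j,f_\pm^\lambda\rangle$, so that $\|e_j^\pm\|_6\le C$.
- $\zeta_j^0$ is the centred version of $(e_j^-)^2-(e_j^+)^2=\langle x_j,\delta^\lambda\rangle(e_j^-+e_j^+)$, so that $\|\zeta_j^0\|_3\le C\kappa$.
- $\Phi_j^\pm$ is the centred version of $(-2\rho e_j^\pm z_j,\ \rho^2z_j\otimes z_j)$. It lies in the direct sum of $\mathcal L^2$ and the Hilbert–Schmidt operators.
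- $\Pi=\{(u,u\otimes u):\|u\|\le1\}$.
- $\pi_\pm\in\Pi$ corresponds to $u=T_\lambda^{1/2}(\widehat f_\pm-f_\pm^\lambda)/\rho$ if that cell is good, and to $u=0$ otherwise.

If both cells are good, expanding the two squares in (6) shows that $D_j-\mu_j=A_j$, where
$$A_j=\zeta_j^0+\langle\pi_-,\Phi_j^-\rangle-\langle\pi_+,\Phi_j^+\rangle.\tag{16}$$
For an interval $I$ in the window, let $S_I^\pm=\sum_{j\in I}\Phi_j^\pm$. We apply Lemma 5 in a fixed direction and then coordinatewise. By (13) and $\rho^2d\le C$,
$$\sup_{\pi\in\Pi}\mathbb E\langle\pi,S_I^\pm\rangle^2\le C\rho^2|I|,\qquad\mathbb E\|S_I^\pm\|^2\le C(\rho^2d+\rho^4d^2)|I|\le C\rho^2d|I|.\tag{17}$$

## A Proof of Theorem 1

**Step 1: the number of changes.** There are at most $n/h$ windows at scale $h$. By Lemma 4, the probability that its conclusion fails for some $\lambda_h$-regular window is at most
$$C\sum_h\frac nh\big(e^{-2L_h}+h^{-7/2-\nu/4}\big)\le Ce^{-2\ell_n}+Cn\big(n^{2/9}/\log n\big)^{-9/2-\nu/4}\to0.$$
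We work outside this event. Every flagged window then contains a change point.

Assumption 3 gives $\kappa_k^2\ge\tau\lambda_h$ for all $h\ge\Delta_k/(32N^2)$. Hence the window $\mathcal W_k$ with $h=[\Delta_k/(16N^2)]_0$ and $\eta_k\in I_0$ is regular and flagged. Its length is at most $\Delta_k/(16N)$.

Either $\mathcal W_k$ is retained, or it meets a retained window of no greater length. That window contains a change point, and $\eta_k$ is the only one close enough. Thus each $\eta_k$ is the sole change point of some retained window. The retained windows are disjoint and each contains a change point, so there are no others. Therefore
$$\widehat{\mathcal K}=\mathcal K,\qquad|\widehat\eta_k-\eta_k|\le\Delta_k/(16N).$$

**Step 2: the tuning parameters.** The last display gives $\Delta_k/2\le\widehat\Delta_k\le2\Delta_k$. The refinement window therefore has $\eta_k$ in its core and contains no other change point. By Lemma 4,
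$$\Delta_k/(8N)\le h\le\Delta_k/N,\qquad\kappa_k^2/8\le a\le\kappa_k^2.\tag{18}$$
For any $h$ and $a$ satisfying (18), the parameters (7) obey $\lambda\in[\lambda_h,\bar\lambda_h]$ and
$$\tau\lambda\le\kappa_k^2,\qquad\rho^2\le Cq\kappa_k^4,\qquad d\le C_\tau d_k,\qquad q+1/a\le C_\tau\vartheta_k.\tag{19}$$
To see the last two bounds, note that $d\le C_\tau\kappa_k^{-1/r}$ if $a/\tau\le\bar\lambda_h$. Otherwise $d=h^{1/(2r+1)}$ and $d/h=\bar\lambda_h\le a$.

For each $k$, only a bounded number of deterministic triples $(h,t,a)$ can occur. We apply Lemma 4 to all of them, with the penalty (7). The total failure probability is at most
$$C\sum_k\big\{(\Delta_k/n)^2e^{-2\ell_n}+\Delta_k^{-7/2-\nu/4}\big\}\to0.$$
Let $\mathcal A$ be the event that none of the failures considered so far occurs.

**Step 3: localization.** Fix $k$, one such triple and an integer $J_0\ge4$. Let $b$ be given by (8) with $\widehat{\mathcal K}=\mathcal K$. If $b>h$, the error is at most $3h<3b$, so assume $b\le h$.

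Consider a training pair that is accurate in the sense of Lemma 4. The quantity $\mu_j-(\widehat\mu_-+\widehat\mu_+)/2$ is at most $-3\kappa^2/4$ for $j\le\eta$ and at least $3\kappa^2/4$ for $j>\eta$. On a block that is typical in the sense of Lemma 3, (8) and (19) show that the average of $A_j$ has modulus at most
$$C(\kappa+\rho)/\sqrt b\le C\kappa^2/\sqrt\tau<3\kappa^2/4,$$
provided that $\tau_0$ is large. Thus every typical block lying on one side of $\eta$ has the correct sign.

On each side of $\eta$, apply Lemma 3 to the nearest $J_0,2J_0,4J_0,\dots$ blocks. Apply it also to all blocks on that side, if there are at least $J_0$. Outside an event of probability $C(e^{-2J_0}+db^{-4}\log n)$, fewer than $J/4$ of the nearest $J$ blocks are atypical, for every $J\ge J_0$.

Let $i_0$ be the number of blocks that end at or before $\eta$. At most one block straddles $\eta$. Hence the sum of the first $i$ signs exceeds its value at $i_0$ whenever $|i-i_0|>J_0$. Since $|t-h+2bi_0-\eta|\le2b$, the value returned for this pair is within $2b(J_0+1)$ of $\eta$.

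On $\mathcal A$ more than half of the pairs are accurate, so the median obeys the same bound. We take a union over pairs and triples and use $b^4\ge\mathcal Kd\log^4n$ to obtain
$$\mathbb P\big(\mathcal A\cap\{|\check\eta_k-\eta_k|>2b_k(J_0+1)\}\big)\le C\Big(e^{-2J_0}+\frac1{\mathcal K\log^3n}\Big).\tag{20}$$
Choose $J_0=\lceil\log\mathcal K+\ell_n\rceil$ and sum over $k$. Together with (19), this proves the theorem. ∎

## B Proof of Theorem 2

**Step 1: reduction to deterministic tuning.** Assumption 3 gives
$$\vartheta_k\le\Delta_k^{4r/(4r+1)}+\Delta_k/\ell_n,\qquad d_k\le2\Delta_k^{(1-\nu)/2},\qquad\mathcal K\le\Delta_k^{7/2}.$$
So $b_k=o(\Delta_k)$ on $\mathcal A$, uniformly in $k$. Using (20) with a large fixed $J_0$, at $k$ and at its neighbours, we get $\check\eta_k-\eta_k=o_{\mathbb P}(\Delta_k)$ and $\check\Delta_k/\Delta_k\to1$ in probability.

Suppose that $Z_n-Z_n'\to0$ in probability and that $U$ is an independent uniform variable. For fixed $c>0$ we then have $\mathbb P(\lfloor Z_n-cU\rfloor\ne\lfloor Z_n'-cU\rfloor)\to0$. Hence, with probability tending to one, the window of Step 3 equals the one computed from the true $\Delta_k$ and $\eta_k$. Given $U_1$ and $U_2$, that window is deterministic, and $\eta=\eta_k$ is at least $h/2$ from both ends of its core.

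Take any deterministic $\lambda$ for which this window is regular. By Lemma 2, both training cells are good with probability tending to one. Lemmas 5 and 6, with (11) and (17), give
$$\bar\mu_\pm-\mu_\pm=O_{\mathbb P}\big((\kappa+\rho)/\sqrt h\big)=O_{\mathbb P}\big(\kappa^2(h^{-\nu}+L_h^{-1/2})\big)=o_{\mathbb P}(\kappa^2).$$
By (14) and (15), it follows that
$$\bar W/2=\langle\delta^\lambda,\delta\rangle_T+o_{\mathbb P}(\kappa^2),\qquad\mu_\pm-\frac{\bar\mu_-+\bar\mu_+}2=\pm\langle\delta^\lambda,\delta\rangle_T+o_{\mathbb P}(\kappa^2).\tag{21}$$
By (12), $\langle\delta^\lambda,\delta\rangle_T\in[\kappa^2/2,\kappa^2]$ if $\tau_0\ge8R^2$.

Applying (21) with $\lambda=\lambda_h$ shows that $a=[\langle\delta^{\lambda_h},\delta\rangle_T]_{U_3}$ with probability tending to one. We may therefore condition on $U_1,U_2,U_3$ and treat $h,t,a$ as deterministic. They satisfy (18), so (19) and (21) hold for the penalty (7).

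**Step 2: the rate.** Let $s_0$ be the multiple of $q$ in $(\eta-q,\eta]$. For a grid point $s$, let $G_0(s)$, $G_-(s)$ and $G_+(s)$ be the sums of the three terms of (16) between $s_0$ and $s$.

We use the Rademacher–Menshov decomposition on either side of $s_0$. Let $\mathcal D_l$ consist of the dyadic unions of steps among the first $2^l$ grid steps, intersected with the core. Any initial run of at most $2^l$ steps is a disjoint union of at most $l+1$ members of $\mathcal D_l$. On the right of $s_0$, for example, this gives
$$\max_{i\ge1}\frac{G_\pm(s_0+iq)^2}{i^{3/2}}\le C\sum_l2^{-3l/2}(l+1)\sum_{I\in\mathcal D_l}\langle\pi_\pm,S_I^\pm\rangle^2.$$
The right side is a quadratic form in $\pi_\pm$, and $\sum_{I\in\mathcal D_l}|I|\le(l+1)2^lq$. By (17), Lemma 6 applies with variance parameter $C\rho^2q$. The training cells are at distance at least $h$ from the core, and $d\alpha(h)\to0$. Therefore, uniformly over the grid,
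$$|G_\pm(s)|\le O_{\mathbb P}(1)\,\rho q^{-1/4}|s-s_0|^{3/4}\le O_{\mathbb P}(1)\,\kappa^2q^{1/4}|s-s_0|^{3/4}.\tag{22}$$
For $H\ge1$, Lemma 5 gives
$$\Big\|\max_{|s-s_0|\ge H\vartheta_k}\frac{|G_0(s)|}{|s-s_0|}\Big\|_2\le\frac{C\kappa}{\sqrt{H\vartheta_k}}\le\frac{C\kappa^2}{\sqrt H}.$$

By (21), with probability tending to one, the remaining part of $\mathcal Q(s)-\mathcal Q(s_0)$ is at least $\kappa^2|s-s_0|/3-3\kappa^2q$ for all $s$. Recall that $q\le C_\tau\vartheta_k$. For large $H$, we conclude that $\mathcal Q(s)>\mathcal Q(s_0)$ at all grid points with $|s-s_0|\ge H\vartheta_k$, with probability arbitrarily close to one. This proves the rate.

**Step 3: the limits.** Under (10), eventually $\lambda=\bar\lambda_h=d/h=o(\kappa^2)$. Hence $\rho=o(\kappa)$ and $q\kappa^2\le\kappa^2+o(1)$. Let $\mathcal Q^*$ be the partial sum process of
$$D_j^*=(y_j-\langle x_j,f_-\rangle)^2-(y_j-\langle x_j,f_+\rangle)^2=2\langle x_j,\delta\rangle\varepsilon_j\pm\langle x_j,\delta\rangle^2,$$
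where the plus sign applies for $j>\eta$. Uniformly over grid points with $|s-s_0|\le H\kappa^{-2}$,
$$\mathcal Q(s)-\mathcal Q(s_0)=\mathcal Q^*(s)-\mathcal Q^*(s_0)+o_{\mathbb P}(1).\tag{23}$$
This follows from three observations.

- By (12) and (21), the drifts differ by $o_{\mathbb P}(\kappa^2)$ per observation.
- By (12), $\|\zeta_j^0-(D_j^*-\mathbb ED_j^*)\|_3\le C\sqrt\lambda=o(\kappa)$. Lemma 5 makes the corresponding partial sums negligible.
- The terms $G_\pm$ are negligible by (22). We use $\rho\to0$ in regime A and $q\kappa^2\to0$ in regime B.

In regime A, eventually $q=1$. By stationarity, $\mathcal Q^*(\eta+\gamma)-\mathcal Q^*(\eta)$ converges to $S(\gamma)$ in finite-dimensional distributions.

In regime B, the rescaled mesh $q\kappa^2$ tends to zero. The partial sums of $\langle x_j,\delta\rangle^2-\kappa^2$ over $H\kappa^{-2}$ terms are uniformly $O_{\mathbb P}(\kappa)$ by Lemma 5. Lemma 7 then shows that $\mathcal Q^*(\eta+\lfloor\gamma\kappa^{-2}\rfloor)-\mathcal Q^*(\eta)$ converges weakly on compact sets to $|\gamma|+\sigma\mathbb W(\gamma)$.

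In both regimes the limit has a unique minimizer, and Step 2 gives tightness. The result follows from (23) and the argmin theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). ∎

## C Proof of Theorem 3

We keep the reduction of Appendix B, Step 1, and write $V(f)$ for $V(L_{K^{1/2}}f)$. By hypothesis and Lemma 5, $V(f)\asymp\|f\|_T^2$. The quantity $\widehat V^{1/2}$ is a seminorm of the vector of block sums divided by $\sqrt b$. It vanishes on constant vectors and is at most a constant times the root mean square of the entries.

**Case (a).** We have $\|\zeta_j^0-2\langle x_j,\delta\rangle\varepsilon_j\|_3\le C(\sqrt\lambda+\kappa^2)=o(\kappa)$. By Lemma 6 and (17), the average over blocks of $\langle\pi_\pm,S_I^\pm\rangle^2/b$ is $O_{\mathbb P}(\rho^2)=o_{\mathbb P}(\kappa^2)$. Lemmas 5 and 7 therefore give $\widehat V/V(\delta)\to1$ in probability. By (21), also $\bar W/(2\kappa^2)\to1$ in probability.

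Along any subsequence on which $V(\delta)/\kappa^2\to\sigma^2$, we thus have $\sigma>0$ and $\kappa^2\widehat\Theta_k\to\sigma^2$ in probability. By Brownian scaling, the limit in Theorem 2B has the law of $\sigma^2\mathcal Z$. The claim follows.

**Case (b).** Consider the data in $I_{-4}$, in $I_{-2}\cup\dots\cup I_2$ and in $I_4$. The total variation distance between their joint law and the product of their laws is at most twice the absolute regularity coefficient at lag $h$. We may therefore treat these three groups as independent. By Lemma 2, it suffices to prove the result for every deterministic sequence of fits satisfying (14).

For such a sequence, put
$$v=\widehat f_+-\widehat f_-,\qquad\varsigma=\|v\|_T,\qquad\mathfrak m=\langle v,\delta\rangle_T,\qquad\Theta=V(v)/\mathfrak m^2.$$
By (12) and (14), $\mathfrak m\asymp\kappa^2$ and $\mathfrak m/\kappa\le\varsigma\le\kappa+2\rho$. With (19), this gives
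$$\kappa^{-2}\lesssim\Theta\lesssim\kappa^{-2}+q\lesssim\vartheta_k=o(h).$$
In particular $\Theta\to\infty$. Factoring (6), we obtain
$$D_j=2\langle x_j,v\rangle\varepsilon_j+\langle x_j,v\rangle\langle x_j,2f_j-\widehat f_--\widehat f_+\rangle.$$
The last term has mean $\mu_j$, and its $L^3$ norm is at most $C\varsigma(\kappa+\rho+\sqrt\lambda)=o(\varsigma)$.

Lemma 5 gives $\bar\mu_\pm-\mu_\pm=O_{\mathbb P}(\varsigma/\sqrt h)=o_{\mathbb P}(\mathfrak m)$, and $\mu_+-\mu_-=2\mathfrak m$. We apply Lemmas 5 and 7 along subsequences on which $V(v)/\varsigma^2$ converges. They show that $\widehat\Theta_k/\Theta\to1$ in probability and that, on compact sets,
$$\frac{\mathcal Q(\eta+\lfloor\gamma\Theta\rfloor)-\mathcal Q(\eta)}{\mathfrak m\Theta}\Rightarrow|\gamma|+\mathbb W(\gamma).$$

For tightness, consider the sum of $D_j-\mu_j$ between $\eta$ and $s$, divided by $|s-\eta|$. By Lemma 5, its largest modulus over $|s-\eta|\ge H\Theta$ has $L^2$ norm $O(\mathfrak m/\sqrt H)$. The drift is $\mathfrak m(1+o_{\mathbb P}(1))$ per observation. Hence $(\widetilde\eta_k-\eta)/\Theta$ is tight, and the argmin theorem completes the proof. ∎

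## D Deviation bounds in functional linear regression

In this appendix the window is deterministic and $\lambda$-regular, with a deterministic $\lambda\in[\lambda_h,\bar\lambda_h]$.

**Lemma 2.** *For a suitable constant $C_0$, each training cell is good with probability at least $1-Ch^{-\nu}$.*

*Proof.* Let the cell be $I$, with slope $f$. Put $e_j=y_j-\langle x_j,f^\lambda\rangle$ and
$$\zeta_j=e_jz_j-\mathbb Ee_jz_j,\qquad\bar\zeta=\frac1h\sum_{j\in I}\zeta_j,\qquad\mathsf E=\frac1h\sum_{j\in I}(z_j\otimes z_j-\mathbb Ez_j\otimes z_j).$$
Since $\mathbb Ee_jx_j=\lambda f^\lambda$, the normal equations for (4) show that $w=T_\lambda^{1/2}(\widehat f-f^\lambda)$ satisfies
$$(\mathbf I+\mathsf E)w=\bar\zeta.\tag{24}$$
By Lemma 5 and (13), $\mathbb E\|\mathsf E\|_{\rm HS}^2\le Cd^2/h\le Ch^{-\nu}$. So $\|w\|\le2\|\bar\zeta\|$ with probability at least $1-Ch^{-\nu}$.

*The norm of $\bar\zeta$.* Cut $I$ into $2J$ consecutive pieces of length $b$, where $b$ is the power of two in $[\sqrt h,2\sqrt h)$. Then $J\asymp\sqrt h$. We treat the odd pieces; the even ones are handled in the same way.

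Let $Y_i$ be the sum of $\zeta_j$ over the $i$-th odd piece, divided by $\sqrt{bd}$. Let $\mathcal F_i$ be generated by the data in the first $i$ odd pieces, and let $p=13/6$. Lemma 5, (13) and Minkowski's inequality over the coordinates give
$$\mathbb E\|Y_i\|^p\le C,\qquad\sup_{\|u\|\le1}\mathbb E\langle u,Y_i\rangle^2\le C/d.$$
Put $\widetilde Y_i=Y_i\mathbf 1\{\|Y_i\|^2\le J\}$. Then
$$\mathbb P(\widetilde Y_i\ne Y_i\text{ for some }i)\le CJ^{1-p/2},\qquad\|\mathbb E\widetilde Y_i\|\le CJ^{(1-p)/2},\qquad\mathbb E\|\widetilde Y_i\|^4\le CJ^{2-p/2}.$$

Choose a constant $C_1\ge2+\mathbb E\|Y_i\|^2$. Let $P_i=\widetilde Y_1+\dots+\widetilde Y_i$ and
$$B_i=2\langle P_{i-1},\widetilde Y_i\rangle\mathbf 1\{\|P_{i-1}\|^2\le C_1J\}+\|\widetilde Y_i\|^2.$$
Apply inequality (26) of Appendix F to $\widetilde Y_i$, $\|\widetilde Y_i\|^2$ and $\widetilde Y_i\otimes\widetilde Y_i$. It gives $\mathbb E(B_i\mid\mathcal F_{i-1})\le C_1-2+\Xi_i$, where $\Xi_i\ge0$, together with
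$$\mathbb E\Xi_i\le C\{J^{1-p/2}+J\alpha(b)\},\qquad\mathbb EB_i^2\le C\{J/d+J^2\alpha(b)+J^{2-p/2}\}.$$

Suppose that $\|P_m\|^2>C_1J$ for some $m$. At the first such $m$ we have $\sum_{i\le m}B_i=\|P_m\|^2$. So either $\sum_i\Xi_i>J$, or the martingale $\sum_{i\le m}\{B_i-\mathbb E(B_i\mid\mathcal F_{i-1})\}$ exceeds $J$. By the inequalities of Markov and Doob, this has probability at most
$$C\{J^{-1/12}+J\alpha(b)+1/d\}\le Ch^{-\nu}.$$
Thus $\|\bar\zeta\|^2\le Cd/h$ with the required probability. This proves the first part of (14).

*The direction of the jump.* We may assume $\kappa>0$. Let $g=T_\lambda^{-1/2}T\delta$, so that $\|g\|\le\kappa$. By (24),
$$\langle\widehat f-f^\lambda,\delta\rangle_T=\langle w,g\rangle=\langle\bar\zeta,g\rangle-\langle w,\mathsf Eg\rangle.$$
Lemma 5 gives $\mathbb E\langle\bar\zeta,g\rangle^2\le C\kappa^2/h$ and $\mathbb E\|\mathsf Eg\|^2\le C\kappa^2d/h$. Hence, with probability at least $1-Ch^{-\nu}$,
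$$|\langle w,g\rangle|\le C\kappa h^{\nu/2}(h^{-1/2}+d/h)\le C\kappa^2h^{-\nu/2}.$$
The last step uses $d\le\sqrt h$ and $\kappa\sqrt h\ge h^\nu$, both from (11). ∎

Call a block of length $b$ *typical* if the average of $A_j$ over it has modulus at most $C_2(\kappa+\rho)/\sqrt b$.

**Lemma 3.** *There is a constant $C_2$ with the following property. Fix a training pair and $J$ blocks of length $b\le h$ in $I_{-2}\cup\dots\cup I_2$, separated by gaps of length at least $b$. With probability at least $1-C(e^{-2J}+db^{-4})$, fewer than $J/8$ of them are atypical.*

*Proof.* First consider the term of (16) that involves $\pi_-$. Order the blocks from left to right. Let $\mathcal F_i$ be generated by the left training cell and the first $i$ blocks. Put $x=3e^{72}$. Let $\chi_i$ indicate that $\langle\pi_-,S_I^-\rangle^2>xC\rho^2b$ on the $i$-th block $I$, with $C$ from (17). Lemma 6 gives
$$p_i:=\mathbb E(\chi_i\mid\mathcal F_{i-1})\le2/x+\Gamma_i,\qquad\mathbb E\Gamma_i\le Cdb^{-4}.$$
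By Markov's inequality, $\sum_ip_i\le3J/x$ outside an event of probability $Cdb^{-4}$.

The process $\exp(72\sum_{i\le m}\chi_i-e^{72}\sum_{i\le m}p_i)$ is a supermartingale. Therefore
$$\mathbb P\Big(\sum_i\chi_i\ge J/24,\ \sum_ip_i\le3J/x\Big)\le e^{-3J+J}=e^{-2J}.$$

For $\pi_+$, use the right training cell and order the blocks from right to left. For $\zeta_j^0$, use the same argument in dimension one, with variance parameter $C\kappa^2b$. Adding the three counts proves the lemma. ∎

Call a training pair *accurate* if both of its cells are good and
$$\max\big\{|\mu_+-\mu_--2\kappa^2|,\ |\widehat\mu_--\mu_-|,\ |\widehat\mu_+-\mu_+|\big\}\le\tfrac16\max(\kappa^2,\tau\lambda).$$

**Lemma 4.** *Let $\tau\ge\tau_0$. With probability at least $1-C(e^{-2L_h}+h^{-7/2-\nu/4})$, more than $M/2$ training pairs are accurate. For $\lambda=\lambda_h$, this implies $|\widehat W|\le\tau\lambda_h/2$ if $\kappa=0$, and $3\kappa^2/2\le\widehat W\le5\kappa^2/2$ otherwise.*

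*Proof.* Let $J_1=\lceil4/\nu\rceil$. Whether a training cell is good depends only on its own data, and these cells are at least $h$ apart. By Lemma 2, any given $J_1$ of them are all bad with probability at most
$$(Ch^{-\nu})^{J_1}+J_1\alpha(h)\le Ch^{-4}.$$
So, outside an event of probability $Ch^{-4}$, at least $M-J_1+1>M/2$ pairs consist of two good cells. For these pairs, (12), (14) and (15) give
$$|\mu_+-\mu_--2\kappa^2|\le C(\lambda+h^{-\nu/2}\kappa^2).$$

Next apply Lemma 3 to the blocks that define $\widehat\mu_\pm$, for every pair. Here $J\ge L_h$ and $b\asymp h/L_h$. By (11), the failure probability is within the stated bound. For pairs of good cells, (11) also gives
$$|\widehat\mu_\pm-\mu_\pm|\le C(\kappa+\rho)\sqrt{L_h/h}\le C(\lambda+h^{-\nu/2}\kappa^2).$$
These constants do not depend on $\tau$. The pairs are therefore accurate once $\tau_0$ and $n$ are large. Finally, a median lies in any interval that contains more than half of the values. ∎

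## E Lower bound

*Proof of Lemma 1.* We use the hypercube prior of Ingster and Suslina (2003). Constants here may also depend on the lower bound for $\mathfrak s_l$.

Let $d=\lfloor c_1\kappa^{-1/r}\rfloor$ and let $\theta$ be uniform on $\{\pm\kappa/\sqrt d\}^d$. Put $f_\theta=\sum_{l\le d}\theta_l\mathfrak s_l^{-1/2}\phi_l$. If $c_1$ and then $c$ are small, we have $d\ge1$, $\|f_\theta\|\le R$ and $\|f_\theta\|_T=\kappa$. Moreover $\langle x_j,f_\theta\rangle=\theta^\top Z_j$, where $Z_j$ is an observed standard normal vector.

The likelihood ratio of one observation against the zero slope is $\Lambda_\theta=\exp\{y\theta^\top Z-(\theta^\top Z)^2/2\}$. For $u=\theta^\top\theta'$ and $\kappa^2\le1/4$,
$$\mathbb E_0\Lambda_\theta\Lambda_{\theta'}=\{(1-u)^2-\kappa^4\}^{-1/2}\le e^{u+2\kappa^4}\le1+u+5\kappa^4.\tag{25}$$

**(a)** Let $J=\lfloor n/\Delta\rfloor-1$ and $L=\log(en/\Delta)\le\log(3eJ)$. We compare the zero slope with the mixture that places $f_\theta$ on $((i-1)\Delta,i\Delta]$ and zero elsewhere, with $i$ uniform on $\{1,\dots,J\}$. By (25) and $\cosh x\le e^{x^2/2}$,
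$$\chi^2\le J^{-1}\big[\exp\{\Delta^2\kappa^4/(2d)+2\Delta\kappa^4\}-1\big].$$
We have $\Delta\kappa^4=(\Delta^2\kappa^4/d)^{1/2}(d\kappa^4)^{1/2}$ and $d\kappa^4\le C$. The hypothesis therefore makes the exponent at most $c'L$, where $c'\to0$ as $c\to0$. Hence $\chi^2\le\{(3eJ)^{c'}-1\}/J\le9c'$. For small $c$ the total variation distance is at most $1/3$, which proves (a).

**(b)** On a stretch of length at least $3\Delta$, let $P_s$ be the mixture with slope $f_\theta$ on the first $s$ observations and zero afterwards. Let $1\le t\le\Delta$, and let $\bar\theta_s$ be the posterior mean of $\theta$ after $s$ observations with slope $f_\theta$.

We use the chain rule for the Kullback–Leibler divergence and bound each conditional term by its $\chi^2$ divergence. Applying (25) to two independent posterior draws gives
$$\mathrm{KL}(P_{\Delta+t},P_\Delta)\le\sum_{s=\Delta}^{\Delta+t-1}\big(\mathbb E\|\bar\theta_s\|^2+5\kappa^4\big).$$

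Clearly $\|\bar\theta_s\|^2\le\kappa^2$. For a second bound, reveal all coordinates other than $\theta_l$. This can only increase the second moment of its posterior mean, which becomes $(\kappa/\sqrt d)\tanh Y$. Given the design and $\theta$, we have $Y\sim N(\pm\gamma,\gamma)$ with $\gamma=(\kappa^2/d)\sum_{j\le s}Z_{jl}^2$. The conditional mean of $\tanh^2Y$ is at most $\min(1,\gamma+\gamma^2)\le2\gamma$. Summing over $l$ gives $\mathbb E\|\bar\theta_s\|^2\le2s\kappa^4/d$.

Also $\min(\Delta,\vartheta)\le\kappa^{-2}+\kappa^{-2-1/(2r)}\le2\kappa^{-4}$. Consequently
$$\mathrm{KL}(P_{\Delta+t},P_\Delta)\le t\big\{\min(\kappa^2,4\Delta\kappa^4/d)+5\kappa^4\big\}\le\frac{Ct}{\min(\Delta,\vartheta)}.$$
Take $t=\lfloor c_2\min\{\Delta,\vartheta\log(eJ)\}\rfloor$, with $c_2$ so small that this divergence is at most $\frac12\log(eJ)$. For small $c$ we have $t\ge1$.

Now concatenate $J$ such stretches, with independent copies of $\theta$ and independent fair choices between $P_\Delta$ and $P_{\Delta+t}$. Every resulting model belongs to $\mathfrak P(\kappa,\Delta)$ and has $2J-1$ changes. An estimator whose errors are all below $t/2$ identifies all $J$ choices.

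The Bayes error for one choice is at least $\frac14(eJ)^{-1/2}$ (Tsybakov, 2009, Theorem 2.2). The posterior factorizes over the stretches. So all choices are identified with probability at most $\exp(-\frac14e^{-1/2}\sqrt J)<7/8$.

**(c)** Fix one $f_\theta$. Let $\omega_i$ be i.i.d., equal to $\pm1$ with probability $1/(2n)$ each and to $0$ otherwise. Let $\varepsilon_j^0$ be i.i.d. standard normal, with $X$, $\omega$ and $\varepsilon^0$ independent. Consider the model with zero slope and errors
$$\varepsilon_j=\varepsilon_j^0+\langle x_j,f_\theta\rangle\,\mathrm{sgn}\Big(\sum_{i=j-\Delta}^{j-1}\omega_i\Big).$$

This process is stationary, and $\mathbb E(\varepsilon_j\mid X_j)=0$ by symmetry. For $k\ge\Delta$ we have $\alpha(k)=0$. For smaller $k$, the past and the future share fewer than $\Delta$ of the $\omega_i$, which all vanish with probability at least $1-\Delta/n$. Hence $\alpha(k)\le2\Delta/n$, and
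$$\sum_kk^{1/3}\alpha(k)^{1/3}\le(2\Delta^5/n)^{1/3}\le3.$$
So this model belongs to the enlarged class, and it has $\mathcal K=0$.

With probability tending to $e^{-1}$, exactly one of $\omega_{1-\Delta},\dots,\omega_{n-1}$ is nonzero and its index lies in $[\Delta,n-2\Delta]$. Given such an $\omega$, the data follow a model in $\mathfrak P(\kappa,\Delta)$ with two changes. The worst-case error probability $p_*$ therefore satisfies $p_*\ge(e^{-1}-o(1))(1-p_*)$. This gives $p_*\ge1/4$ for large $n$. ∎

## F $\alpha$-mixing

Since $\alpha(k)$ is nonincreasing, Assumption 1(iii) gives $\alpha(k)\le Ck^{-4}$.

**Lemma 5.** *Let each $\zeta_j$ be a centred real function of $(X_j,\varepsilon_j)$, with $\|\zeta_j\|_3\le\varsigma$. Let $S_i$ be the sum of $i$ consecutive terms, taken in either direction from a fixed time. For $p=13/6$ and $m\ge1$,*
$$\Big\|\max_{i\le m}|S_i|\Big\|_p\le C\varsigma\sqrt m,\qquad\Big\|\max_{i\ge m}|S_i|/i\Big\|_2\le C\varsigma/\sqrt m.$$

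*Proof.* Theorem 4.1 of Shao and Yu (1996) gives $\|S_m\|_p\le C\sqrt m\max_j\|\zeta_j\|_{p'}$ if $2<p<p'$ and $\alpha(k)\le Ck^{-\theta}$ with $\theta\ge pp'/\{2(p'-p)\}$. With $p'=3$, the requirement is $\theta\ge3.9$, which holds.

A bound of this form for all consecutive sums, with $p>2$, extends to their maximum (Móricz, 1976, Theorem 1). The second inequality follows by summing the first over the ranges $2^lm\le i<2^{l+1}m$. ∎

We also use the covariance inequality of Dehling and Philipp (1982). Let $Y$ and $Y'$ be bounded random elements of a separable Hilbert space, measurable with respect to $\mathcal G$ and $\mathcal F$ respectively. Then, with an absolute constant $C$,
$$|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le C\alpha(\mathcal F,\mathcal G)\|Y\|_\infty\|Y'\|_\infty.$$
Taking $Y'$ to be the unit vector in the direction of $\mathbb E(Y\mid\mathcal F)-\mathbb EY$ gives
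$$\mathbb E\|\mathbb E(Y\mid\mathcal F)-\mathbb EY\|\le C\alpha(\mathcal F,\mathcal G)\|Y\|_\infty.\tag{26}$$

**Lemma 6.** *Let $\Pi$ be a subset of the ball of radius $2$ in a separable Hilbert space. Let $Q$ be a $\mathcal G$-measurable positive semidefinite trace-class operator. Suppose that, for a variance parameter $\varsigma^2>0$ and some $d\ge1$,*
$$\sup_{\pi\in\Pi}\mathbb E\langle\pi,Q\pi\rangle\le\varsigma^2,\qquad\mathbb E\operatorname{tr}Q\le\varsigma^2d.$$
*For every $x>0$ there is an $\mathcal F$-measurable $\Gamma\ge0$ with $\mathbb E\Gamma\le Cd\,\alpha(\mathcal F,\mathcal G)$ such that every $\mathcal F$-measurable $\widehat\pi\in\Pi$ satisfies*
$$\mathbb P\big(\langle\widehat\pi,Q\widehat\pi\rangle>x\varsigma^2\mid\mathcal F\big)\le2/x+\Gamma.$$

*Proof.* We may take $\varsigma=1$. Let $B=\{\operatorname{tr}Q>xd\}$ and $\widetilde Q=Q\mathbf 1_{B^c}$. Then $\mathbb P(B)\le1/x$, $\|\widetilde Q\|_{\rm HS}\le xd$ and $\langle\widehat\pi,(\mathbb E\widetilde Q)\widehat\pi\rangle\le1$. The conditional Markov inequality gives the claim with
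$$\Gamma=|\mathbb P(B\mid\mathcal F)-\mathbb P(B)|+\frac4x\,\|\mathbb E(\widetilde Q\mid\mathcal F)-\mathbb E\widetilde Q\|_{\rm HS}.$$
The bound on $\mathbb E\Gamma$ follows from (26). ∎

**Lemma 7.** *Let $v_n$ be deterministic, with $\|v_n\|_T=1$ and $V(v_n)\to\sigma^2$. Put $\zeta_j=2\langle x_j,v_n\rangle\varepsilon_j$.*

*(i) If $m\to\infty$, the two-sided partial sums of $\zeta_j$, with time scaled by $m$ and space by $\sqrt m$, converge weakly on compact sets to $\sigma\mathbb W$.*

*(ii) If $b,J\to\infty$, the sample variance of the sums over $J$ successive $b$-blocks, divided by $b$, converges in probability to $\sigma^2$.*

*Proof.* The third moments of $\zeta_j$ are bounded. By Davydov's inequality, the autocovariances are dominated by the summable sequence $C\alpha(k)^{1/3}$, uniformly in $n$. Hence $\operatorname{Var}(S_b)/b\to\sigma^2$ whenever $b\to\infty$.

(i) Lemma 5 gives tightness with continuous limits, because $p>2$. For the finite-dimensional distributions, use blocks of length $\lfloor m^{3/4}\rfloor$ separated by gaps of length $\lfloor m^{1/2}\rfloor$. The gaps and incomplete blocks contribute variance $o(m)$. The joint characteristic function of the block sums factorizes up to an error $O(m^{1/4}\alpha(\lfloor m^{1/2}\rfloor))\to0$. Lyapunov's condition holds by Lemma 5.

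(ii) The block sums divided by $\sqrt b$ are centred and have bounded $p$-th moments, so their squares are uniformly integrable. After truncation at any fixed level, their first two empirical moments have variance $O(J^{-1}+\alpha(b))\to0$. Letting the truncation level grow proves the claim. ∎
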